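# Lower Bounds for Globally Envy-Free Pricing without Singleton Bundles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study highway pricing under the global envy-freeness condition of Grigoriev, van Loon, Uetz and Vredeveld, which forbids a shorter journey to cost more than a longer one. For unlimited availability of items and bundles of at least two items, they show that uniform pricing is a 3-approximation. We ask how far this can be improved when every bundle has at least $k\ge2$ items. First, we show that it is NP-hard to approximate the revenue within $1+1/(3000k)$. Second, we determine the exact worst-case ratio of uniform pricing for every $k$. It is $1+\ln2$ for $k=2$, and $1+2/k+O(1/k^2)$ in general. Hence, unless P=NP, the best polynomial time guarantee is $1+\Theta(1/k)$. We also give an algorithm that beats uniform pricing for every fixed $k$, with guarantee 1.41 for $k=2$. Finally, for limited availability and $n$ bidders, we prove NP-hardness of approximation within $n^{1-\varepsilon}$, on the highway as well as for arbitrary bundles. Unless P=NP, this rules out a PTAS that was claimed for the latter problem.

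**Keywords:** Price optimization, highway problem, envy-freeness, hardness of approximation

## 1 Introduction

Suppose that the operator of a highway sets a toll for each segment. Every driver has one journey in mind, and makes it if the sum of the tolls is within her budget. The operator wants to maximize revenue, but has promised that no journey will cost more than any longer journey, anywhere on the highway.

Grigoriev, van Loon, Uetz and Vredeveld [8] introduced this promise under the name *global envy-freeness*. They observed that if no journey consists of a single segment, then charging the same toll everywhere earns at least a third of the optimum. There are good reasons to expect an approximation scheme here. The highway problem without the promise has a PTAS [5]. The pricing problem in which the promise covers all sets of items, consecutive or not, also has a PTAS when availability is unlimited [8].

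We show that the problem between these two has no PTAS unless P=NP. This holds even if any two journeys are equal or disjoint, in which case the unconstrained problem is trivial. The reason is that the promise ties the tolls at positions $a$ and $b$ to the tolls at position $a+b$. Journeys that are far apart can therefore encode a system of equations.

### 1.1 Model

A highway consists of $m+1$ consecutive integers, called *points*. Item $i$ is the segment between points $i-1$ and $i$. We write $[a,b]$ for the interval of items $a+1,\dots,b$, which has length $b-a$. A *pricing* gives each item a price $p_i\ge0$, and a set $I$ of items costs $p(I)=\sum_{i\in I}p_i$. We often describe a pricing by cumulative prices $P_t$, so that $p[a,b]=P_b-P_a$.

There are $n$ bidders. Bidder $j$ requests an interval $I_j$, her *bundle*, and has valuation $b_j\ge1$. She is a *winner* and pays $p(I_j)$ if $p(I_j)\le b_j$. Otherwise she is a *loser*. With limited availability, item $i$ has $c_i$ copies, and a pricing is feasible only if at most $c_i$ winners request item $i$.

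**Definition 1.** *A pricing of the highway is globally envy-free if, for all intervals $I$ and $I'$, whether requested or not,*
$$p(I)\le p(I')\quad\text{whenever } |I|<|I'|. \tag{1}$$
*The $k$-long highway problem asks for a globally envy-free pricing of maximum revenue, given that every bundle has at least $k$ items.*

Availability is unlimited unless stated otherwise. We denote the optimal revenue by OPT, and a $\rho$-approximation earns at least $\mathrm{OPT}/\rho$. A pricing is *uniform* if all items have the same price.

### 1.2 Related work

The highway problem is due to Guruswami et al. [9]. Without condition (1), it is strongly NP-hard [3] and has a PTAS [5]. For limited availability, and a seller who may reject indifferent bidders, Cheung and Swamy [1] give an approximation that is logarithmic in $\max_i c_i$.

Under condition (1), Grigoriev et al. [8] prove NP-hardness by a reduction from a subset sum problem, which uses singleton bundles and large valuations. They show that uniform pricing is an $O(\log B)$-approximation, where $B=\max_jb_j$, and a 3-approximation for the 2-long problem [8, Lemma 1]. See also the subsequent article [7]. We know of no published hardness of approximation for the highway problem under (1).

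We use several known ideas. The logarithmic analysis in Lemma 6 is standard. For bundle pricing, such an analysis appears in [6], where per-item valuations are assumed to be comparable. The proof of Lemma 2 uses the alternation argument from Chebyshev approximation. The sawtooth in Lemma 3 is Gomory's fractional function, whose subadditivity is classical [4]. Lemma 4 preserves short additive relations in the manner of a Freiman isomorphism [12]. Embeddings of this kind were used for hardness on circulant graphs in [2].

### 1.3 Our results

Our main result is that, for every $k\ge2$, the $k$-long highway problem is NP-hard to approximate within $1+1/(3000k)$ (Theorem 1). For $k=2$ the reduction needs only the valuations 1 and 2.

The order $1/k$ is correct, and uniform pricing attains it. Define
$$\rho_k=\begin{cases}(k+1)/(k-1)&\text{if $k$ is odd},\\ (k+2)/k&\text{if } k\equiv0,2 \pmod 6,\\ k(k+2)/(k^2-1)&\text{if } k\equiv4\pmod 6,\end{cases}
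\qquad\quad \sigma_k=\frac{2k-1}{k-1+k/\rho_k}.$$
The worst-case ratio of uniform pricing is exactly $1+\ln\rho_k$ (Theorem 2). So the factor 3 of [8] can be lowered to $1+\ln2\approx1.693$, and no further for that algorithm. A dynamic program achieves $1+\ln\sigma_k+\varepsilon$ for any fixed $\varepsilon>0$ (Theorem 3). Here $1+\ln\sigma_2\approx1.405$, and $\ln\sigma_k=1/k+O(1/k^2)$.

With limited availability, a lower bound on the bundle size does not help. For every fixed $k\ge2$ the problem is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem 4). The same bound holds for arbitrary bundles when (1) is imposed on all sets of items (Theorem 5). Thus Corollary 2 of [8] is false unless P=NP.

## 2 Globally envy-free prices on the highway

We first restate condition (1) in terms of sums of points.

**Lemma 1.** *Cumulative prices $P$ define a globally envy-free pricing if and only if*
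$$P_a+P_c\le P_b+P_d\quad\text{for all points with } b+d=a+c+1. \tag{2}$$

*Proof.* Inequality (2) reads $P_a-P_b\le P_d-P_c$, where $d-c=(a-b)+1$. If $a\ge b$, it says $p[b,a]\le p[c,d]$. If $a<b$, it says $p[d,c]\le p[a,b]$. So (2) states precisely that each interval of length $\ell\ge0$ costs at most as much as each interval of length $\ell+1$. This is equivalent to nonnegativity together with (1). □

Consequently, cumulative prices stay close to a straight line.

**Lemma 2.** *For every globally envy-free pricing there is a $\mu\ge0$ such that the numbers $x_t=P_t-\mu t$ differ from each other by at most $\mu$. In particular, an interval of length $\ell$ costs between $(\ell-1)\mu$ and $(\ell+1)\mu$.*

*Proof.* Choose a real $\mu$ that minimizes $w=\max_tx_t-\min_tx_t$. We show that $w\le\mu$. If $w=0$, then $\mu$ is the price of every item, and we are done.

Let $w>0$. If all maximizers of $x$ were on the same side of all minimizers, a small change of $\mu$ would decrease $w$. Hence a maximizer lies between two minimizers, or a minimizer lies between two maximizers. Reversing the highway exchanges these cases. So assume that $b<a<d$, where $a$ is a maximizer and $b,d$ are minimizers.

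Put $z=b$ if $a-b<d-a$, and $z=d$ otherwise. Then $z'=2a-z+1$ satisfies $b\le z'\le d$. By (2),
$$2x_a\le x_z+x_{z'}+\mu\le x_z+x_a+\mu .$$
Thus $w=x_a-x_z\le\mu$. □

All our lower bounds on the highway come from one construction. Making every $Q$-th item free and pricing the others equally is globally envy-free. The next lemma places slightly damped copies of this pattern at prescribed points, which need not agree modulo $Q$. The pattern is repeated at sums of these points, and it fades as the number of summands grows.

For a set $S=-S$ of integers, let $\|z\|$ be the least number of elements of $S$, with repetition, that sum to $z$. We put $\|0\|=0$, and $\|z\|=\infty$ if there is no such sum.

**Lemma 3.** *Let $Q\ge2$ and $D\ge4$ be integers. Let $S=-S$ contain $Q$, and assume that $\|r\|>4D$ for $r=1,\dots,Q-1$. For an integer $t$, let $r(t)\in\{0,\dots,Q-1\}$ minimize $\|t-r\|$, let $\nu(t)$ be the minimum, and define*
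$$q(t)=\min\Big\{1,\frac{1+\max\{2,\nu(t)\}}{D}\Big\},\qquad P_t=t+\big(1-q(t)\big)\Big(\frac{r(t)}{Q-1}-\frac12\Big).$$
*Then $P$ defines a globally envy-free pricing of any highway. Moreover, if $\|z\|\le2$ and $0\le r<Q$, then $r(z+r)=r$ and $q(z+r)=3/D$.*

*Proof.* For the last claim, $r'=r(z+r)$ satisfies $\|z+r-r'\|\le2$. Hence $\|r-r'\|\le4$, which forces $r'=r$.

Now let $b+d=a+c+1$. We claim that each of $q(a),q(b),q(c),q(d)$ is at most the sum of the other three. Write each point $t$ as $(t-r(t))+r(t)$. In $d=a+c-b+1$, the remainders contribute $r(a)+r(c)-r(b)+1$. In $a=b+d-c-1$, they contribute $r(b)+r(d)-r(c)-1$. Both numbers lie between $-Q$ and $2Q-1$, so adding $0$, $Q$ or $-Q$ brings them into $\{0,\dots,Q-1\}$. The points $b$ and $c$ are symmetric to $d$ and $a$. Therefore each of the four values of $\nu$ is at most one plus the sum of the other three, and the claim follows from the definition of $q$.

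Let $u_1,\dots,u_4\in[-\frac12,\frac12]$ be the values of $r(t)/(Q-1)-\frac12$ at the four points, with the sign reversed at $b$ and $d$. Let $q_1,\dots,q_4$ be the corresponding values of $q$. Then (2) becomes
$$\sum_{i=1}^4(1-q_i)u_i\le1. \tag{3}$$
If some $q_i$ equals 1, the other three sum to at least 1. The left side of (3) is then at most $(3-1)/2=1$.

Otherwise $\nu\le D-2$ at all four points. The integer $\Delta=r(a)+r(c)-r(b)-r(d)+1$ is a signed sum of the four numbers $t-r(t)$, so $\|\Delta\|\le4D-8$. As $|\Delta|<2Q$, its remainder modulo $Q$ has norm at most $4D$, and must be zero. Hence $\Delta\le Q$, and
$$\sum_i u_i=\frac{\Delta-1}{Q-1}\le1.$$
If the positive $u_i$ sum to at most 1, then (3) holds. If not, exactly three are positive, say $u_1+u_2+u_3=1+w$ with $w>0$. Then $u_4\le-w$. Also $u_1,u_2,u_3\ge w$, since any two of them sum to at most 1. So the left side of (3) is at most
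$$1+w-w(q_1+q_2+q_3)-w(1-q_4)=1+w(q_4-q_1-q_2-q_3)\le1. \qquad\square$$

## 3 Unlimited availability of items

### 3.1 Complexity

A *system* consists of 0/1 variables $y_v$, $v\in V$, and a list of $C$ equations $y_u+y_v+y_w=1$. A variable may occur more than once in an equation. We need the following fact, with $\delta=1/60$.

*Property 1.* It is NP-hard to distinguish solvable systems from systems in which every assignment violates at least $\delta C$ equations.

Indeed, Håstad [10] proved that for every $\varepsilon>0$ it is NP-hard to distinguish satisfiable formulas with three literals per clause from those in which at most a fraction $7/8+\varepsilon$ of the clauses can be satisfied. We apply the usual gadget for one-in-three satisfiability, a problem that goes back to [11]. Take one variable for each literal. Replace a clause $l_1\vee l_2\vee l_3$ by the seven equations
$$\bar l_1+a+b=1,\quad l_2+b+c=1,\quad \bar l_3+c+d=1,\quad z+z+z'=1,\quad l_i+\bar l_i+z=1\ \ (i=1,2,3),$$
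where $a,b,c,d,z,z'$ are new variables. The new variables can be chosen to satisfy all seven equations exactly when $\bar l_i=1-l_i$ for each $i$ and the clause is true. Since $1/56>\delta$, Property 1 follows.

We now place a system on a highway whose first point is $-1$. Given $k\ge2$, we call $A=[-1,k+1]$ the *anchor*. For a pricing $p$, we write
$$f(t)=p[t,t+k],\qquad g(t)=k-f(t).$$

**Lemma 4.** *Fix $0<\eta<1$ and $k\ge2$. Given a system, we can compute in polynomial time points $T_v$, $v\in V$, and a set $E$ of three points, with the following properties.*

1. *These points are polynomially bounded positive multiples of an integer $G>k+2$. For each equation $y_u+y_v+y_w=1$, we have $T_u+T_v+T_w\in E$.*
2. *If $y$ solves the system, there is a globally envy-free pricing with $p(A)=k$ such that*
$$k-\eta<f(s)\le k\quad\text{and}\quad k-1-\eta<f(s-1)\le k-1$$
*for all points $s=T_v+y_v$, $v\in V$, and $s=T+1$, $T\in E$.*

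*Here the highway ends $k+3$ items after the largest of the computed points.*

*Proof.* Let $D=\lceil6/\eta\rceil$, $Q=k+1$ and $G=5DQ$. Add a new index $0$ to $V$, and let $N$ be the resulting number of indices. Let $Z$ be the set of vectors $z\in\mathbb Z^N$ with $\sum_v|z_v|\le4D$. Then $|Z|\le(2N+1)^{4D}$. Choose a polynomially bounded prime $M>N(2N+1)^{4D}$.

Let $\Lambda\subseteq\mathbb F_M^N$ be the space of vectors $\tau$ that satisfy $\tau_u+\tau_v+\tau_w=\tau_0$ for all equations. Compute a basis $e_1,\dots,e_d$ of $\Lambda$. If $z\in Z$ is not orthogonal to $\Lambda$, then $\sum_i(z\cdot e_i)\xi^i$ is a nonzero polynomial in $\xi$, with at most $N$ roots. By enumeration we find a $\xi\in\mathbb F_M$ that is a root of none of these polynomials. Put $\tau=\sum_i\xi^ie_i$, with entries represented in $\{1,\dots,M\}$, and define
$$T_v=G\tau_v,\qquad E=\{G(\tau_0+jM):j=0,1,2\}.$$
The first property follows.

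Now let $y$ solve the system, and put $y_0=1$. Then $y\in\Lambda$. If $z\in Z$ and $z\cdot\tau\equiv0\pmod M$, then $z$ is orthogonal to $\Lambda$ by the choice of $\xi$. Since $|z\cdot y|\le4D<M$, we obtain
$$z\in Z,\quad z\cdot\tau\equiv0\pmod M\quad\Longrightarrow\quad z\cdot y=0. \tag{4}$$

Let $S$ consist of $Q$, the points $s$ in the statement, and the negatives of these numbers. A sum of at most $4D$ elements of $S$ has the form
$$G(z\cdot\tau+jM)+(z\cdot y+iQ),$$
where $z\in Z$, the numbers $i,j$ are integers, and $|z\cdot y+iQ|\le4DQ$. Suppose that this sum lies in $\{1,\dots,Q-1\}$. The choice of $G$ forces $z\cdot\tau+jM=0$. By (4), the sum then equals $iQ$, a contradiction. So Lemma 3 applies.

Let $q=3/D$. The points $s$, $s+k$, $s-1$, $s+k-1$, $-1$ and $k+1$ have remainders $0$, $k$, $k$, $k-1$, $k$ and $0$, respectively, and all have $q(t)=q$. The pricing of Lemma 3 therefore satisfies
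$$p(A)=k+1+q,\qquad f(s)=k+1-q,\qquad f(s-1)=k-\frac{1-q}{k}.$$
Multiply all prices by $k/(k+1+q)$. Then $p(A)=k$, and
$$k-f(s)=\frac{2kq}{k+1+q},\qquad k-1-f(s-1)=\frac{(k-2)q}{k+1+q}.$$
Both differences are nonnegative and less than $2q\le\eta$. □

For the converse direction we need just one inequality.

**Lemma 5.** *If a pricing is globally envy-free and $p(A)\le k$, then $g(a+b)\le g(a)+g(b)$ for all $a,b\ge0$ such that $a+b+k$ is a point of the highway.*

*Proof.* By (2), we have $P_{-1}+P_{a+b}\le P_a+P_b$ and $P_{a+k}+P_{b+k}\le P_{k+1}+P_{a+b+k}$. Adding these gives $f(a)+f(b)\le p(A)+f(a+b)$. □

**Theorem 1.** *For every $k\ge2$, it is NP-hard to approximate the $k$-long highway problem within a factor $1+1/(3000k)$. This holds even if every valuation is $k-1$ or $k$, every bundle has $k$ or $k+2$ items, and any two bundles are equal or disjoint.*

*Proof.* We reduce from Property 1. Apply Lemma 4 with $\eta=\delta/46$. Let $d_v$ be the number of occurrences of variable $v$, so that $\sum_vd_v=3C$. We create the following groups of bidders.

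- There are $2C$ bidders who request $A$ and have valuation $k$.
- For each $T\in E$, there are $2C$ bidders who request $[T,T+k]$ and have valuation $k-1$.
- For each $v\in V$, there are $(3k-1)d_v$ bidders who request $[T_v,T_v+k]$. Of these, $3(k-1)d_v$ have valuation $k$, and $2d_v$ have valuation $k-1$.

In total, $n=(9k+5)C\le23(k-1)C$.

The group of $v$ pays at most $3k(k-1)d_v$, and it pays this amount at price $k$. At any price up to $k-\frac13$ it pays at most $(3k-1)(k-1)d_v$, and it pays this amount at price $k-1$. The two amounts differ by $(k-1)d_v$. Let $\Pi$ be the sum, over all groups, of the largest amount that the group can pay. Then $\Pi\le kn\le23k(k-1)C$.

Suppose that $y$ solves the system, so that $\sum_vd_vy_v=C$. Use the pricing of Lemma 4. The anchor costs $k$. The bundles at the points of $E$ cost $k-1$, and the bundle of $v$ costs $k-y_v$, in each case less a nonnegative error below $\eta$. Therefore
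$$\mathrm{OPT}\ge\Pi-(k-1)C-\eta n\ge\Pi-(1+\delta/2)(k-1)C. \tag{5}$$

Now suppose that every assignment violates at least $\delta C$ equations. We claim that
$$\mathrm{OPT}\le\Pi-(1+\delta)(k-1)C. \tag{6}$$
Consider any globally envy-free pricing. If the group of the anchor or the group of some $T\in E$ loses, the revenue is at most $\Pi-2(k-1)C$. Otherwise $p(A)\le k$, and $g(T)\ge1$ for all $T\in E$. By Lemma 5, every equation then satisfies
$$g(T_u)+g(T_v)+g(T_w)\ge1.$$
Put $y_v=1$ if $g(T_v)\ge\frac13$, and $y_v=0$ otherwise. The left side of every equation is at least 1, so it is at least 2 in each violated equation. Hence $\sum_vd_vy_v\ge(1+\delta)C$. Each group with $y_v=1$ pays at least $(k-1)d_v$ less than its maximum, which proves (6).

The bounds (5) and (6) differ by $\delta(k-1)C/2$. Their ratio is therefore at least $1+\delta/(46k)=1+1/(2760k)$. □

### 3.2 Uniform pricing

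Our upper bounds compare a given pricing with the multiples of a simpler one.

**Lemma 6.** *Let $p$ and $p'$ be pricings, and let $\alpha>0$ and $\sigma\ge1$. Suppose that $p'(I_j)>0$ and $\alpha\le p(I_j)/p'(I_j)\le\sigma\alpha$ for all winners $j$ of $p$. Then some multiple of $p'$ earns at least a fraction $1/(1+\ln\sigma)$ of the revenue of $p$.*

*Proof.* Let $U$ be the best revenue of a multiple of $p'$. Let $\Phi(\theta)$ be the sum of $p'(I_j)$ over the winners of $p$ with $p(I_j)\ge\theta p'(I_j)$. These bidders also win under $\theta p'$, so $\theta\Phi(\theta)\le U$. The revenue of $p$ equals
$$\alpha\Phi(\alpha)+\int_\alpha^{\sigma\alpha}\Phi(\theta)\,d\theta\le U(1+\ln\sigma). \qquad\square$$

Call $p(I)/|I|$ the *rate* of the interval $I$. For $\ell'\ge2$, Lemma 2 shows that the rate of an interval of length $\ell$ exceeds that of an interval of length $\ell'$ by a factor of at most
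$$h(\ell,\ell')=\frac{1+1/\ell}{1-1/\ell'}.$$
For odd $k$ this proves the next lemma, since $h(k,k)=\rho_k$. Even $k$ requires a short case analysis, which we give in Appendix A.

**Lemma 7.** *In a nonzero globally envy-free pricing, the rates of any two intervals of length at least $k\ge2$ differ by a factor of at most $\rho_k$.*

**Theorem 2.** *For every $k\ge2$, the best uniform pricing is a $(1+\ln\rho_k)$-approximation for the $k$-long highway problem. It does not guarantee any smaller factor.*

*Proof.* The guarantee follows from Lemmas 6 and 7, with $p'$ the pricing in which every item costs 1.

For the lower bound, choose
$$(Q,\ell,\ell')=\begin{cases}(2,k,k)&\text{if $k$ is odd},\\(2,k+1,k+1)&\text{if }k\equiv0,2\pmod6,\\(3,k+1,k)&\text{if }k\equiv4\pmod6.\end{cases}$$
In each case $\ell\equiv-1$ and $\ell'\equiv1\pmod Q$, and $h(\ell,\ell')=\rho_k$. Apply Lemma 3 with $S=\{Q,-Q\}$ and large $D$. Here $r(t)=t\bmod Q$ and $\nu(t)=|\lfloor t/Q\rfloor|$. For $i=0,\dots,D$, the intervals $[iQ,iQ+\ell]$ and $[iQ-1,iQ-1+\ell']$ have rates
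$$1+\frac{1-i/D}{\ell}+O(1/D)\qquad\text{and}\qquad1-\frac{1-i/D}{\ell'}+O(1/D).$$
Let $\alpha_1<\dots<\alpha_L$ be the distinct rates among these, and select one interval for each. As $D\to\infty$, we have $\alpha_1\to1-1/\ell'$ and $\alpha_L\to1+1/\ell$, and the largest gap between consecutive rates tends to zero.

Place bidders on the selected intervals, with valuations equal to the prices. Choose their numbers so that the bidders at rate $\alpha_i$ request $W(1/\alpha_i-1/\alpha_{i+1})$ items in total, where $1/\alpha_{L+1}=0$. All rates are rational, so a suitable $W$ makes the numbers of bidders integral.

Each uniform price $\alpha_i$ earns exactly $W$, and no other uniform price earns more. The constructed pricing earns
$$W\Big(1+\sum_{i<L}\frac{\alpha_{i+1}-\alpha_i}{\alpha_{i+1}}\Big).$$
The sum is a Riemann sum of $1/\alpha$, and it tends to $\ln h(\ell,\ell')=\ln\rho_k$. □

### 3.3 Approximation algorithm

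Call a pricing *narrow* if $P_t=\mu(t+z_t)$ for some $\mu\ge0$ and offsets $z_t\in[0,\frac12]$. Every narrow pricing satisfies (2), whatever the offsets are. We can therefore optimize over narrow pricings without comparing distant parts of the highway.

**Theorem 3.** *For every $k\ge2$ and fixed $\varepsilon>0$, the $k$-long highway problem has a polynomial time $(1+\ln\sigma_k+\varepsilon)$-approximation algorithm.*

*Proof.* Let $p$ be an optimal pricing, and take $\mu>0$ from Lemma 2. That lemma shows that $p'_i=(p_i+\mu)/2$ is narrow, and so are its multiples. A bundle of rate $\alpha$ has $p(I)/p'(I)=2/(1+\mu/\alpha)$.

Let $\alpha_0$ be the smallest rate of a bundle, and put $\theta=\mu/\alpha_0$. Then $\theta\le k/(k-1)$ by Lemma 2. By Lemma 7, the ratios $p(I_j)/p'(I_j)$ differ by a factor of at most $(1+\theta)/(1+\theta/\rho_k)$. This expression increases with $\theta$, so it is at most $\sigma_k$. By Lemma 6, the best narrow pricing earns some amount $U\ge\mathrm{OPT}/(1+\ln\sigma_k)$.

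It remains to approximate $U$. Let $(\mu,z)$ now describe a best narrow pricing. A uniform pricing can earn $B=\max_jb_j$, so $U\ge B$. It follows that $B/(n(m+1))\le\mu\le B$.

Fix an even integer $R\ge2$, and put $\beta=1+2/R$. By trying $O(R\log(nm))$ values, we find a $\mu'$ with $\mu/\beta^2\le\mu'\le\mu/\beta$. We consider narrow pricings with slope $\mu'$ whose offsets are multiples of $1/R$, and give each of them a score.

- A bidder whose bundle has length at most $R$ contributes her actual payment.
- A bidder $j$ whose bundle has length $\ell>R$ contributes $\mu'(\ell-\frac12)$ if $\mu'(\ell+\frac12)\le b_j$, and zero otherwise.

The score never exceeds the revenue. Contributions of the second kind do not depend on the offsets. A dynamic program that stores the last $R$ offsets therefore maximizes the score in polynomial time.

Finally, round the offsets $z_t$ down to multiples of $1/R$. This changes each quantity $b-a+z_b-z_a$ with $b-a\ge2$ by a factor between $1/\beta$ and $\beta$. Moreover, $(\ell+\frac12)/(\ell-\frac12)\le\beta$ for $\ell>R$. Hence every winner of $(\mu,z)$ contributes at least $\beta^{-3}$ times her former payment. The best score is at least $U/\beta^3$, and a sufficiently large $R$ gives the theorem. □

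## 4 Limited availability of items

If two bidders compete for a single copy of an item, one of them must be priced out. This lets us force a choice between two positions of the pattern in Lemma 3.

**Theorem 4.** *For every fixed $k\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the $k$-long highway problem with limited availability within a factor $n^{1-\varepsilon}$. This remains true if the seller may reject bidders whose price equals their valuation.*

*Proof.* We may assume that $\varepsilon<1$. We may also assume that $k$ is even, since otherwise we use $k+1$. Let $\gamma=1/(8k)$. Given a system, apply Lemma 4 with $\eta=\gamma$, and create the following bidders with valuation $k-\gamma$.

- For each distinct point $t$ among the $T_v$, one bidder requests $[t,t+k]$ and one requests $[t+1,t+k+1]$.
- For each $T\in E$, two bidders request $[T+1,T+k+1]$.

Let $n_0$ be the number of these bidders. Add $H=n_0^{\lceil2/\varepsilon\rceil}$ bidders who request the anchor and have valuation $k$. The items of the anchor have $H$ copies, and all other items have one.

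If the system is solvable, use the pricing of Lemma 4. At least one bidder of each pair of the first kind loses, and all bidders of the second kind lose. Bundles that belong to different multiples of $G$ are disjoint from each other and from the anchor. So no item is oversold, and the revenue is at least $Hk$.

Conversely, consider a feasible globally envy-free pricing with $p(A)\le k$. We show that the system is solvable. The two bundles of each pair share an item, so one of the two bidders is not served. Hence $g(T+1)\le\gamma$ for all $T\in E$, and we can choose $y_v\in\{0,1\}$ with $g(T_v+y_v)\le\gamma$.

Some item costs at least $(k-\gamma)/k>\frac12$. By (1), any two consecutive items cost more than $\frac12$ together. Also by (1), every interval of length $k+1$ costs at most $p(A)\le k$. The items next to $[t,t+k]$ thus satisfy
$$p_t\le g(t)\quad\text{and}\quad p_{t+k+1}\le g(t). \tag{7}$$

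Take an equation, and put $T=T_u+T_v+T_w$ and $s=y_u+y_v+y_w$. Lemma 5 gives $g(T+s)\le3\gamma$. By (7),
$$p_{T+s}\le3\gamma,\qquad p_{T+1}\le\gamma,\qquad p_{T+k+2}\le\gamma.$$
If $s\in\{0,2\}$, then two consecutive items cost at most $4\gamma<\frac12$, which is impossible.

If $s=3$, then the items $T+1,T+2,T+3$ cost at most $p_{T+2}+4\gamma$ together. By (1), every interval of length two costs between $p_{T+2}$ and $p_{T+2}+4\gamma$. Hence $|p_{i+2}-p_i|\le4\gamma$ for all $i$. Since $k$ is even, $p_{T+2}\le p_{T+k+2}+2k\gamma$. This gives $p_{T+1}+p_{T+2}\le(2k+2)\gamma<\frac12$, which is again impossible. Therefore $s=1$, and $y$ solves the system.

So for an unsolvable system the anchor is not sold, and the revenue is at most $n_0k$. The gap is $H/n_0\ge H^{1-\varepsilon/2}>(2H)^{1-\varepsilon}\ge n^{1-\varepsilon}$. □

We turn to arbitrary bundles, with (1) imposed on all sets of items. Corollary 2 of [8] states that the PTAS for unlimited availability extends to limited availability. Its analysis rounds prices down, however, and this can create new winners and oversell items. A padded version of the reduction in [8, Theorem 3] shows that the corollary cannot be repaired unless P=NP.

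**Theorem 5.** *Consider arbitrary bundles and limited availability, with (1) required for all sets of items. For every $\varepsilon>0$, it is NP-hard to approximate the revenue within a factor $n^{1-\varepsilon}$. This holds even if all bundles have the same size, all valuations are equal, and every item has one copy.*

*Proof.* It is NP-hard to approximate the maximum independent set of an $n$-vertex graph within $n^{1-\varepsilon}$ [13]. Given such a graph, create one item for each edge and one bidder for each vertex. The bidder of a vertex requests its incident edges, together with enough private items to make $n$ items in total. She has at least one private item, and her valuation is $n$.

The winners of a feasible pricing form an independent set, and each pays at most $n$. Conversely, let $X$ be an independent set. For each vertex outside $X$, price one private item at $1+1/m$, where $m$ is the number of items. Price all other items at 1. Any $s$ items cost between $s$ and $s+1$, so (1) holds for all sets. The winners are exactly the vertices of $X$, and each pays $n$. Hence the optimal revenue is $n$ times the independence number. □

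## 5 Conclusion

For unlimited availability and bundles of at least $k\ge2$ items, we have determined the ratio of uniform pricing exactly. Unless P=NP, the best polynomial time guarantee is $1+\Theta(1/k)$. We have not determined the constant in front of $1/k$, which our bounds place between $1/3000$ and $1+o(1)$. For $k=2$, we leave open whether the factor $1+\ln(3/2)$ can be beaten. Instances with singleton bundles are outside the scope of our upper bounds.

## A Proof of Lemma 7 for even $k$

Let $I$ and $I'$ have lengths $\ell,\ell'\ge k$. Both have positive price by Lemma 2. Let $R$ be the rate of $I$ divided by the rate of $I'$. Recall that $R\le h(\ell,\ell')$, where $h$ decreases in both arguments. Note also that $\rho_k\ge(k+2)/k$.

First let $\ell'>k$. If $(\ell,\ell')=(k,k+1)$, then (1) gives $R\le(k+1)/k$. In all other cases,
$$R\le\max\{h(k+1,k+1),\,h(k,k+2)\}=\frac{k+2}{k}.$$

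Now let $\ell'=k$. Three cases are immediate.

- If $k=2$, then every item costs at most $p(I')$, so $R\le2$.
- If $k\equiv4\pmod6$ and $\ell>k$, then $R\le h(k+1,k)=\rho_k$.
- If $k\ge6$ and $\ell\ge k+3$, then $R\le h(k+3,k)\le(k+2)/k$. The last inequality holds because $(k+2)(k+3)(k-1)-k^2(k+4)=k-6$.

In the remaining cases $\ell=k+i$ with $i\in\{0,1,2\}$, where $i=0$ if $k\equiv4\pmod6$. Let $J$ consist of the last $i+1$ items of $I$. The other $k-1$ items of $I$ cost at most $p(I')$, so
$$R\le\frac{k}{k+i}\Big(1+\frac{p(J)}{p(I')}\Big). \tag{8}$$
By (1), any $i+2$ consecutive items cost at least $p(J)$. Any two consecutive items cost at least as much as the most expensive item, and hence at least $p(J)/(i+1)$. In each remaining case, $k\equiv0$ or $2\pmod{i+2}$. So we can split $I'$ into blocks of $i+2$ items and at most one further block of two items. This gives the following bounds.

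- For $i=0$, we have $p(I')\ge\frac k2\,p(J)$. Thus $p(J)/p(I')\le\frac2k$.
- For $i=1$, we have $p(I')\ge\big(\frac{k-2}3+\frac12\big)p(J)$. Thus $p(J)/p(I')\le\frac6{2k-1}\le\frac{3k+2}{k^2}$.
- For $i=2$, we have $p(I')\ge\big(\frac{k-2}4+\frac13\big)p(J)$. Thus $p(J)/p(I')\le\frac{12}{3k-2}\le\frac{4k+4}{k^2}$.

In all three cases, (8) yields $R\le(k+2)/k\le\rho_k$. □
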